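# Integrality Gaps of Event-Based Models for Project Scheduling with Assignment Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the event-based models of Koné et al. (2011) and Tesch (2017) can be strengthened. The objective is the makespan plus a nonnegative cost for assigning jobs to events. A model must keep all integer solutions and may not depend on the cost. We first show that Tesch's interval model IEE projects exactly onto his strengthened start-end model SEE, contrary to the claimed strict domination. For $n$ jobs without resource or precedence constraints, both have worst-case integrality gap $\Theta(\log^2 n)$, and we give a model of polynomial size with gap $O(\log^{3/2}n)$. The exponent $3/2$ is optimal. For a constant $c_0>0$ and $n\le s\le 2^{n^{c_0}}$, linear models with $s$ inequalities have worst-case gap $\Omega(\log^{3/2}n/\sqrt{\log\log s})$ on these instances. We match this up to a constant factor when $\log s\ge(\log n)^{1+\theta}$ for a fixed $\theta>0$. With precedence chains, the worst-case gap of such models is polynomial in $n$. All lower bounds are unconditional.

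## 1 Introduction

An instance of the Resource-Constrained Project Scheduling Problem (RCPSP) has $n$ non-preemptive jobs with processing times $p_j$, a precedence relation $\mathcal P$, and resources with capacities $R_k$ and demands $r_{jk}$. We write $p_{\max}=\max_jp_j$. The jobs are *independent* if there are neither resources nor precedence constraints.

**Event-Based Models.** Koné et al. (2011) describe a schedule by event times $0\le t_1\le\dots\le t_{n+1}$, where $t_{n+1}$ is the makespan. Each job $j$ receives a start event $e$ and an end event $f>e$ with $t_f-t_e\ge p_j$. Their model SEE encodes this choice by binary variables $x_{je},y_{jf}$. Their model OOE uses on-off variables $u_{je}$ that indicate activity between events $e$ and $e+1$. Nattaf et al. (2019) describe the non-preemption polytope of OOE. Tesch (2017, 2020) strengthens both models, introduces the model IEE, and identifies the duration inequalities as the cause of the weak LP bounds. We ask how much any further strengthening of these inequalities can achieve.

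**Integrality Gap.** For the makespan alone this question is degenerate, since one inequality closes the gap of a fixed instance. We therefore consider objectives $t_{n+1}+c(x,y)$, where the *cost* $c$ is affine and nonnegative on all integer solutions. *On-off costs* have the form $\sum c_{je}u_{je}$ with $c_{je}\ge0$. Up to a constant term, such costs arise when the resource constraints are dualized, a direction that Tesch proposes.

A *model* for an instance is a polyhedron together with an affine map to $(t_{n+1},x,y)$ whose image contains all integer solutions. Its *size* is its number of inequalities. It may have arbitrary extra variables and may depend on the instance in any way, but not on the cost. Its *gap* is the supremum over all costs of the integer optimum divided by the LP optimum, and is infinite if the latter can be nonpositive. This is the setting of approximate extended formulations (Yannakakis 1991; Braun et al. 2015). It excludes reductions that discard integer solutions.

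**Related Bounds.** Garg et al. (2000) and Halperin and Krauthgamer (2003) obtain the exponent 2 for the group Steiner problem on trees. We use their tree rounding and tree composition. Our exponent differs because nested time intervals share their length, whereas nested subtrees pay for separate edges.

Lower bounds for general linear formulations of constraint satisfaction problems are due to Kothari et al. (2017), Brown-Cohen and Raghavendra (2020), and Pelleriti and Pokutta (2026), among others. They concern certifying that at least an inverse polynomial fraction of the constraints is violated. We need a much smaller fraction and prove the required statement directly. We are not aware of earlier results that determine the gaps studied here.

**Contribution.** We prove that SEE and IEE have equivalent LP-relaxations on every RCPSP instance. Without resources, we obtain the following worst-case gaps. Here $c_0=1/2000$ and $\theta>0$ is fixed.

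| Jobs | Model | Gap |
|---|---|---|
| independent | SEE, IEE | $\Theta(\log^2n)$ |
| independent | best of polynomial size | $O(\log^{3/2}n)$ and $\Omega(\log^{3/2}n/\sqrt{\log\log n})$ |
| independent | best of size $s$, where $(\log n)^{1+\theta}\le\log s\le n^{c_0}$ | $\Theta(\log^{3/2}n/\sqrt{\log\log s})$ |
| with precedences | SEE, IEE | $\Theta(n)$ |
| with precedences | best of size $2^{n^{c_0}}$ | $n^{\Omega(1)}$ |

The lower bounds hold a fortiori for the general RCPSP. The upper bounds are claimed only for the listed classes.

**Outline.** Section 2 analyzes SEE and IEE. Section 3 presents the new model, and Section 4 proves the lower bounds for arbitrary models. Section 5 concludes. Throughout, $n$ is sufficiently large and $\log$ has base 2.

## 2 Start-End and Interval Event-Based Models

Put $X_j(e)=\sum_{e'\le e}x_{je'}$ and $Y_j(e)=\sum_{e'\le e}y_{je'}$, with $X_j(0)=Y_j(1)=0$. Then $u_{je}=X_j(e)-Y_j(e)$. In the strengthened form of Tesch (2017), the relaxation $P(SEE)$ consists of all nonnegative $(t,x,y)$ with nondecreasing $t$ and

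$$X_j(n)=Y_j(n+1)=1,\qquad Y_j(e+1)\le X_j(e)\qquad\forall j,e,\tag{1}$$

$$\sum_j r_{jk}u_{je}\le R_k\qquad\forall k,e,\tag{2}$$

$$X_j(e)\le Y_i(e)\qquad\forall (i,j)\in\mathcal P,\ \forall e,\tag{3}$$

$$p_j\,(Y_j(f)-X_j(e-1))\le t_f-t_e\qquad\forall j,\ e<f.\tag{4}$$

In $P(IEE)$, each job has a probability distribution $(z_{jef})_{e<f}$. Its marginals $x_j,y_j$ satisfy (2) and (3), and

$$p_j\sum_{e\le e'<f'\le f}z_{je'f'}\le t_f-t_e\qquad\forall j,\ e<f.\tag{5}$$

Let $\Phi(t,z)=(t,x,y)$ be the map that takes marginals.

### 2.1 Relationship between SEE and IEE

**Theorem 1.** *For every RCPSP instance, $\Phi(P(IEE))=P(SEE)$.*

*Proof.* The inclusion $\subseteq$ is Theorem 2 of Tesch (2017). For the converse, take $(t,x,y)\in P(SEE)$ and use the classical quantile coupling. Draw $\tau$ uniformly from $(0,1]$ and set

$$e_j=\min\{e:X_j(e)\ge\tau\},\qquad f_j=\min\{f:Y_j(f)\ge\tau\}.$$

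By (1) we have $e_j<f_j$. Let $z_j$ be the distribution of $(e_j,f_j)$. Its marginals are $x_j,y_j$, so (2) and (3) hold.

We have $e_j\ge e$ and $f_j\le f$ exactly when $X_j(e-1)<\tau\le Y_j(f)$. Hence the sum in (5) equals $\max\{0,Y_j(f)-X_j(e-1)\}$. Now (5) follows from (4) and $t_e\le t_f$. $\square$

This contradicts Proposition 4 of Tesch (2017), whose conclusion also appears in the abstract of Tesch (2020). The point used in that proposition has $t_2=t_3$, $X_2(1)=1/2$ and $Y_2(3)=1$. It violates (4) for $(e,f)=(2,3)$ and so does not lie in $P(SEE)$.

### 2.2 LP-Relaxation

We call the time between events $e$ and $e+1$ *period* $e$. Its length is $d_e=t_{e+1}-t_e$. An *interval* is a set $I=\{e,\dots,f-1\}$ of periods. We write $d(I)=\sum_{e\in I}d_e$ and $z_{jI}=z_{jef}$, and $z_j(A)=\sum_{I\in A}z_{jI}$ for a family $A$ of intervals. A job is *long* if $p_j\ge p_{\max}/n$.

**Lemma 1.** *Let the jobs be independent, $(t,z)\in P(IEE)$ and $\kappa\ge1$. Suppose that a random vector $\hat d\ge0$ satisfies $\mathbb E\sum_e\hat d_e\le\alpha t_{n+1}$ and*

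$$\Pr[\hat d(I)\ge p_j\text{ for some }I\in A]\ge z_j(A)/\kappa$$

*for every long job $j$ and every family $A$. Then, for every cost $c$, the integer optimum is at most $(\alpha\lceil\kappa\ln n\rceil+1)\,t_{n+1}+c(x,y)$, and $c(x,y)\ge0$.*

*Proof.* Fix a long job $j$. The hypothesis is Hall's condition for transporting probability from the outcomes of $\hat d$ to the intervals of length at least $p_j$. So there is a randomized rule that, given $\hat d$, offers $j$ at most one such interval, and offers each $I$ with total probability exactly $z_{jI}/\kappa$.

Take as period lengths the sum of $\lceil\kappa\ln n\rceil$ independent copies of $\hat d$. Each long job accepts its first offer. It has none with probability at most $1/n$. Every remaining job draws an interval from $z_j$ and adds $p_j$ to one of its periods. In expectation this adds at most $p_{\max}$, and $p_{\max}\le t_{n+1}$ by (5).

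The interval of each job $j$ has distribution $z_j$. Hence the expected cost is $c(x,y)$, which is therefore nonnegative. $\square$

**Theorem 2.** *For independent jobs, the worst-case gap of SEE and IEE is $\Theta(\log^2n)$. The lower bound holds for on-off costs.*

*Proof.* By Theorem 1 it suffices to consider IEE.

For the upper bound, let $P$ range over $p_{\max}/2^i$ with $0\le i\le\log n$. Put $\hat d_e=\sum_PP\,N_{eP}$, where the $N_{eP}$ are independent Poisson variables with means $d_e/P$. Thus we may take $\alpha=1+\log n$.

For a long job choose $P\in[p_j,2p_j)$. Summing (5) over the maximal intervals of $\bigcup A$ gives $d(\bigcup A)\ge p_jz_j(A)$. So some $e\in\bigcup A$ has $N_{eP}\ge1$ with probability at least $1-e^{-z_j(A)/2}\ge z_j(A)/3$. Lemma 1 applies with $\kappa=3$.

For the lower bound we stack copies of a standard set cover example (Vazirani 2001). Let $h=\lfloor(\log n)/2\rfloor$ and $N=2^h$. For each $i=0,\dots,h-1$, partition the first $N$ odd periods into groups of size $2^{i+1}$, and identify each group with $\mathbb F_2^{i+1}$. For each group and each nonzero linear form, create a job of length $2^i$. Its *list* consists of the $2^i$ periods on which the form equals 1. Duplicate jobs until there are $n$. Charge $h^2N$ for each period outside its list in which a job is active.

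Give the $N$ periods length 1 and all others length 0. Distribute every job uniformly over the single periods of its list. This satisfies (5) and has value $N$.

In an integer solution of cost zero, every job occupies one listed period. The periods of length at least $2^i$ must then span each group of size $2^{i+1}$, so each such group has at least $i+1$ of them. Since $d_e\ge\sum_{i\ge0:\,2^i\le d_e}2^{i-1}$, the makespan is at least

$$\sum_{i<h}2^{i-1}(i+1)\frac N{2^{i+1}}\ge\frac{h^2N}8.$$

Solutions of positive cost have value at least $h^2N$. $\square$

For equal processing times only one value of $P$ is needed, and the gap is $O(\log n)$. The larger gaps for independent jobs thus come from widely varying processing times, one of the cases for which event-based models are intended.

**Proposition 1.** *With precedence constraints and no resources, the worst-case gap of SEE and IEE lies between $n/4$ and $n$.*

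*Proof.* Use the same $\tau$ for all jobs in the proof of Theorem 1. By (3) the resulting assignment respects $\mathcal P$. It has the marginals $x,y$ and can be scheduled with makespan $\sum_jp_j\le nt_{n+1}$.

Conversely, take $n$ unit jobs of which the first $h=\lceil n/2\rceil$ form a chain, and let $c=0$. Distribute job $j\le h$ uniformly over the periods $j,\dots,j+n-h$, and treat the other jobs like job 1. The lengths $d_e=1/(n-h+1)$ are feasible and sum to at most 2. The integer optimum is $h$. $\square$

## 3 Block Event-Based Model

The rounding in Theorem 2 pays for each of $\log n$ time scales separately. The *Block Event-Based Model* (BEE) records how short blocks of time are nested in long ones. This lets the rounding use the same time for about $\sqrt{\log n}$ scales.

Fix an integer $K$ with $4\le K\le n$. Let $H$ be minimal with $K^H\ge n^3$, and put $\varepsilon=p_{\max}/K^H$. Represent period $e$ by the segment $[(e-1)K^H,eK^H]$, which consists of $K^H$ unit *slots*. An interval is represented by the union of its segments.

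Let $U$ be the least power of two with $U\ge nK^H$. A *box* is a closed dyadic subinterval of $[0,U]$ of length at least 1. A *split* of a box $\Delta$ is a list $\Delta_1,\dots,\Delta_K$ of boxes contained in $\Delta$. Its *price* is

$$\sum_{i=1}^K\bigl(1+\log(|\Delta|/|\Delta_i|)\bigr),$$

which is at most $\beta=K(1+\log U)$.

We define a forest of *patterns*.

- A root consists of a level in $\{1,\dots,H\}$, a box and a split of this box.
- A pattern is *terminal* if its level is 1 or the total price of its splits is at least $\beta$.
- Let $u$ be non-terminal with last split $\Delta_1,\dots,\Delta_K$. Appending an index $i$ and any split of $\Delta_i$ gives an *$i$-child* of $u$, whose level is one lower.

We write $h(v)$ for the level of $v$, and $v\succeq u$ if $v$ is $u$ or a descendant of $u$.

Every pattern has total price below $2\beta$. A split and an index can be encoded with a number of bits proportional to the price. Hence there are $2^{O(\beta)}=n^{O(K)}$ patterns. The idea of charging descriptions by a telescoping drop in scale is taken from Hajiaghayi and Yun (2026), who use it for tours in metric spaces.

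If $r$ of the $K$ boxes in the last split of $v$ have their midpoint in $I$, put

$$N(v,I)=K^{h(v)-1}\max\{0,r-2\}.$$

For a long job $j$, define $h_j\in\{1,\dots,H\}$ by $32K^{h_j-1}\le p_j/\varepsilon<32K^{h_j}$. Call $(v,I)$ *admissible* for $j$ if $h(v)=h_j$ and $64\varepsilon N(v,I)\ge p_j$.

BEE extends IEE by nonnegative variables $\lambda_v$ for all patterns, $b_{we}$ for terminal $w$, and $g_{jvI}$ for admissible pairs. Write $b(v,I)=\sum_{w\succeq v}\sum_{e\in I}b_{we}$. The new constraints are

$$\sum_{v\text{ an }i\text{-child of }u}\lambda_v=\lambda_u\qquad\forall\text{ non-terminal }u,\ \forall i,\tag{6}$$

$$\sum_eb_{we}=K^{h(w)}\lambda_w\qquad\forall\text{ terminal }w,\tag{7}$$

$$\varepsilon\sum_{w,e}b_{we}\le6\,t_{n+1},\tag{8}$$

$$b(v,I)\ge N(v,I)\,\lambda_v\qquad\forall v,I,\tag{9}$$

$$\sum_vg_{jvI}=z_{jI}\qquad\forall\text{ long }j,\ \forall I,\tag{10}$$

$$\sum_{v\succeq u}\sum_Ig_{jvI}\le\lambda_u\qquad\forall\text{ long }j,\ \forall u.\tag{11}$$

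### 3.1 Valid Inequalities

**Lemma 2.** *Every integer solution of IEE extends to a solution of (6)–(11).*

*Proof.* Mark $\lfloor\min\{d_e,p_{\max}\}/\varepsilon\rfloor$ slots in period $e$. Then mark fewer than $K^H$ further slots, so that the number $S$ of marked slots is a multiple of $K^H$. We have $\varepsilon S\le2t_{n+1}$.

For $0\le h\le H$, cut the sequence of marked slots into consecutive *blocks* of level $h$, each of size $K^h$. Let $\Delta(G)$ be the smallest box containing the block $G$. If $h\ge1$, the boxes of the $K$ sub-blocks of $G$ form a split of $\Delta(G)$.

Assign patterns to the blocks of positive level from the top down. A block receives a root if its level is $H$ or its parent's pattern is terminal. Otherwise it receives the corresponding child of its parent's pattern. Let $\lambda_v$ count the blocks with pattern $v$. Let $b_{we}$ count the slots of period $e$ in blocks with pattern $w$. Then (6) and (7) hold.

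For each marked slot, add up the prices of the splits of all blocks containing it. The total over all slots is

$$K\sum_{G\text{ of level}<H}|G|\Bigl(1+\log\frac{|\Delta(\text{parent of }G)|}{|\Delta(G)|}\Bigr)\le KS(H+\log U)\le2\beta S,$$

because the logarithms telescope for each slot. Among the blocks containing a given slot, a new root appears only after a further price of at least $\beta$. So the root blocks have total size at most $3S$. The terminal blocks have the same total size, which gives (8).

By minimality, the midpoint of $\Delta(G)$ lies in the convex hull of $G$. If the midpoints of two sub-blocks lie in $I$, then all sub-blocks strictly between them lie in $I$. This gives (9).

Finally, let a long job $j$ occupy $I$, and put $h=h_j$ and $a=p_j/(2\varepsilon)$. Then $I$ contains at least $p_j/\varepsilon-n\ge a$ marked slots, and $16K^{h-1}\le a<16K^h$. There are two cases.

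- If $I$ contains a block of level $h$, its pattern $v$ has $N(v,I)\ge K^h/2\ge a/32$.
- Otherwise the marked slots of $I$ lie in at most two blocks of level $h$. One of them contains at least $a/2$ of these slots, and its pattern has $N(v,I)\ge a/2-4K^{h-1}\ge a/4$.

In both cases $(v,I)$ is admissible. Setting $g_{jvI}=1$ and the other $g$-variables of $j$ to zero satisfies (10) and (11). $\square$

### 3.2 LP-Relaxation

**Theorem 3.** *BEE has size $n^{O(K)}$. For independent jobs its gap is $O(\log^{3/2}n/\sqrt{\log K})$. In particular, $K=4$ gives polynomial size and gap $O(\log^{3/2}n)$.*

*Proof.* The size bound follows from the number of patterns. Take a feasible point and delete all patterns with $\lambda_v=0$. We round down the forest, as Garg et al. (2000) do, but randomize only a fraction $\rho=1/(16\sqrt H)$ of the weight at each step.

Process the patterns by decreasing level. Put $W'_v=\lambda_v$ for a root and $W'_v=W_u\lambda_v/\lambda_u$ for a child $v$ of $u$. Draw a fresh Poisson variable $P_v$ with mean $\rho W'_v$ and set

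$$W_v=(1-\rho)W'_v+P_v.$$

Then $\mathbb EW_v=\lambda_v$. The variables $\xi_v=P_v-\rho W'_v$ are martingale differences with variances $\rho\lambda_v$, and

$$W_v/\lambda_v=1+\sum_{u\preceq v}\xi_u/\lambda_u.\tag{12}$$

Define $\hat d_e=128\,\varepsilon\sum_wW_wb_{we}/\lambda_w$. By (8), $\mathbb E\sum_e\hat d_e\le768\,t_{n+1}$.

*Step 1: a sampled pattern provides enough time.* Let $(v,I)$ be admissible for $j$. Condition on all choices down to level $h(v)$ and suppose that $P_v\ge1$, so that $W_v\ge1$.

Put $a_u=b(u,I)/\lambda_u$. By (6) and (7), $a_u\le K^{h(u)}$. By (9) and admissibility, $a_v\ge N(v,I)\ge K^{h(v)-1}$. Consider

$$Z=\sum_{w\succeq v\text{ terminal}}W_wa_w=W_va_v+\sum_{u\succ v}a_u\xi_u.$$

On each level below $v$, the numbers $\lambda_ua_u$ sum to at most $\lambda_va_v$. So $Z$ has conditional mean $W_va_v$ and conditional variance

$$\rho\frac{W_v}{\lambda_v}\sum_{u\succ v}\lambda_ua_u^2\le\rho W_va_v\sum_{h=1}^{h(v)-1}K^h\le2\rho W_va_v^2.$$

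By Chebyshev's inequality, $Z\ge a_v/2$ with probability at least $1-8\rho\ge1/2$. In that case $\hat d(I)\ge128\varepsilon Z\ge p_j$.

*Step 2: a suitable pattern is sampled often enough.* Fix a long job $j$ and a family $A$ with $\phi=z_j(A)>0$. Put $f_u=\sum_{v\succeq u}\sum_{I\in A}g_{jvI}$. By (11), $f_u\le\lambda_u$. By (10), the $f_u$ sum to at most $\phi$ on each level, and to exactly $\phi$ on level $h_j$. By (12),

$$Y:=\sum_{h(v)=h_j}\frac{f_vP_v}{\rho\lambda_v}=\phi+\sum_{h(u)>h_j}\frac{f_u\xi_u}{\lambda_u}+\sum_{h(v)=h_j}\frac{f_v\xi_v}{\rho\lambda_v}.$$

Hence $\mathbb EY^2\le\phi^2+\rho H\phi+\phi/\rho\le18\sqrt H\phi$.

Write $Y$ as the sum of the terms $g_{jvI}P_v/(\rho\lambda_v)$ with $I\in A$. Let $Y^*$ retain only the terms with $\hat d(I)\ge p_j$. Step 1 gives $\mathbb EY^*\ge\phi/2$. As $0\le Y^*\le Y$, the Cauchy–Schwarz inequality yields

$$\Pr[Y^*>0]\ge\frac{(\mathbb EY^*)^2}{\mathbb EY^2}\ge\frac{\phi}{72\sqrt H}.$$

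Apply Lemma 1 with $\alpha=768$ and $\kappa=72\sqrt H$, and note that $H=O(\log n/\log K)$. $\square$

## 4 General Event-Based Models

We now prove lower bounds for all models. We build a random constraint system that is far from satisfiable, although no small LP can certify this. We then encode it in the cost. Auxiliary symbols are redefined in this section.

### 4.1 A Random Constraint System

Let $\Lambda$ be a large integer; all $o(1)$ terms refer to $\Lambda\to\infty$. Put

$$D=\Lambda^5,\qquad m=D^2,\qquad M=D^{11},\qquad k=2D^3,\qquad q=m^{32-D}.$$

**Lemma 3.** *There is a $D$-uniform hypergraph with $M$ vertices, $M$ edges and maximum degree at most $2D$ in which any $r\le3k$ edges cover at least $(D-2)r$ vertices.*

*Proof.* Take $D$ classes of $D^{10}$ vertices. Each edge picks one vertex from each class, uniformly and independently. Some degree exceeds $2D$ with probability at most $Me^{-D/3}$.

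If $r$ edges cover too few vertices, then at least $2r$ of their $Dr$ picks repeat an earlier pick. The probability that this happens for some $r$ edges is at most

$$M^r\binom{Dr}{2r}\Bigl(\frac r{D^{10}}\Bigr)^{2r}\le\Bigl(\frac{2r^2}{D^7}\Bigr)^r\le\Bigl(\frac{72}D\Bigr)^r.$$

These probabilities sum to $o(1)$. $\square$

Fix this hypergraph and order the vertices of each edge. A *labeling* is a vector $a\in[m]^M$, and $a_C$ is its restriction to the edge $C$. Declare each pair $(C,\alpha)$ with $\alpha\in[m]^C$ *allowed* independently with probability $q$. The labeling $a$ *satisfies* $C$ if $(C,a_C)$ is allowed.

The *cell* of $(C,\alpha)$ consists of $C$ and the first 70 entries of $\alpha$. The set $V$ of cells has size $B=Mm^{70}=\Lambda^{755}$. Let $F(a)$ be the set of the $M$ cells of the pairs $(C,a_C)$.

**Lemma 4.** *With probability $1-o(1)$ the system is* good, *meaning that:*

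*(i) every cell contains at most one allowed pair;*

*(ii) for every labeling $a$ and every set $A$ of allowed pairs,*

$$\sum_{(C,\alpha)\in A}|\{i\in C:\alpha_i=a_i\}|\le80|A|+\Lambda M.$$

*Proof.* The expected number of collisions in (i) is at most $Mm^{2D-70}q^2=1/D$.

For (ii), fix $a$. Let $Z$ be the sum, over all allowed pairs, of the amount by which the number of agreements exceeds 80. For each edge, the expected number of allowed pairs with $r$ agreements is at most $qD^rm^{D-r}=D^{64-r}$. By independence,

$$\mathbb E\,2^Z\le\exp\Bigl(M\sum_{r>80}2^rD^{64-r}\Bigr)\le2.$$

So $Z>\Lambda M$ holds for some $a$ with probability at most $2m^M2^{-\Lambda M}=o(1)$. $\square$

The following tests adapt the partition systems of Feige (1998). A *test* picks a vertex $i$ with probability $\deg(i)/(MD)$. For each label $b\in[m]$ it then picks an edge $\omega(b)\ni i$, uniformly and independently. These choices do not depend on which pairs are allowed.

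The *set* $T\subseteq V$ of the test consists of the cells of all allowed pairs $(C,\alpha)$ with $i\in C$ and $\omega(\alpha_i)=C$. The *answer* of a labeling $a$ is the cell of $F(a)$ that belongs to the edge $\omega(a_i)$. It lies in $T$ if $a$ satisfies all edges containing $i$.

Put $\gamma=1+1/\Lambda$ and $\varphi(z)=2z/(2+z)$.

**Lemma 5.** *Let the system be good, $F\subseteq V$ and $\sigma=|F|/M$. If $\sigma\le\Lambda$, then $\Pr[T\cap F=\emptyset]\ge e^{-\gamma\sigma}$. For every $\sigma$ we have $\Pr[T\cap F\ne\emptyset]\le\gamma\varphi(\sigma)$.*

*Proof.* Assume $\sigma\le\Lambda$ and put $\eta=1/(4\Lambda)$. Let $\nu_{ib}$ be the fraction of the edges $C\ni i$ for which a cell of $F$ contains an allowed pair $(C,\alpha)$ with $\alpha_i=b$. Given $i$, the test misses $F$ with probability $\prod_b(1-\nu_{ib})$. By (i), $\mathbb E_i\sum_b\nu_{ib}\le\sigma$.

If $\sigma\le\eta$, the probability of a miss is at least $1-\sigma\ge e^{-\gamma\sigma}$.

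Now let $\sigma>\eta$, and let $\zeta$ be the probability that $\max_b\nu_{ib}>\eta$. Label each vertex by a maximizing $b$ and apply (ii). This gives $\eta\zeta MD\le81\Lambda M$, so $\zeta\le\eta^2$. For the other vertices we have $1-\nu_{ib}\ge e^{-(1+\eta)\nu_{ib}}$. By Jensen's inequality the probability of a miss is at least

$$(1-\zeta)\exp\Bigl(-\frac{(1+\eta)\sigma}{1-\zeta}\Bigr)\ge\exp\bigl(-2\eta^2-(1+2\eta)\sigma\bigr)\ge e^{-\gamma\sigma}.$$

For $\sigma\le\Lambda$, the second claim follows from $1-e^{-\gamma\sigma}\le\varphi(\gamma\sigma)\le\gamma\varphi(\sigma)$. For $\sigma>\Lambda$ it holds because $\varphi(\sigma)\ge1$. $\square$

### 4.2 LP-Relaxation

Let $v_C(a)$ indicate that $a$ does not satisfy $C$, and put $\mathrm{viol}=\sum_Cv_C$. The next proof combines the decomposition into dense distributions of Göös et al. (2016) and Kothari et al. (2017) with a truncated planted density. Such densities were introduced by Barak et al. (2016) and applied to linear formulations by Brown-Cohen and Raghavendra (2020).

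**Lemma 6.** *Fix at most $2^k$ nonnegative functions on the labelings. With probability $1-o(1)$, uniformly in this choice, $\mathrm{viol}-2^{-k}$ is not in the cone that they generate.*

*Proof.* Let $\mu$ be the uniform measure on labelings. Put $\vartheta=m^{-15}$ and $\delta=2M\sqrt{k\vartheta}$, so that $\delta=o(1)$. For a set $S$ of edges write $a_S=(a_C)_{C\in S}$. By Lemma 3,

$$\mu[a_S=\alpha]\le(\vartheta^2q)^{|S|}\qquad\text{for all }\alpha\text{ and }|S|\le3k.\tag{13}$$

Define $w_C=(1-v_C)/q-1$ and $w_S=\prod_{C\in S}w_C$. We separate with the linear functional

$$\Psi(g)=\int g\sum_{|S|\le2k}w_S\,d\mu.$$

Below, $\mathbb E$ and the $L_k$-norm $\|\cdot\|_k$ refer to the choice of allowed pairs.

*Step 1: a moment bound.* Let $\nu$ be a fixed measure with $\nu[a_{S'}=\alpha]\le(\vartheta q)^{|S'|}$ for all $\alpha$ and all $S'\subseteq S$, including $S'=\emptyset$. We claim that

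$$\Bigl\|\int w_S\,d\nu\Bigr\|_k\le(\delta/M)^{|S|}.\tag{14}$$

Recall that $k$ is even, and expand the $k$-th power as an integral over labelings $a^1,\dots,a^k$. Let $S_r$ be the set of $C\in S$ for which $a^r_C$ occurs among $a^1_C,\dots,a^{r-1}_C$.

A pair $(C,\alpha)$ that occurs once contributes a factor of expectation zero. A pair that occurs $h\ge2$ times contributes at most $q^{1-h}$ in absolute value. So the expected integrand vanishes unless $\sum_r|S_r|\ge k|S|/2$, and it is always at most $q^{-\sum_r|S_r|}$.

A given sequence $(S_r)$ occurs on a set of measure at most $\prod_r(k\vartheta q)^{|S_r|}$, and there are at most $2^{k|S|}$ sequences. As $k\vartheta\le1$, the moment is at most $2^{k|S|}(k\vartheta)^{k|S|/2}$. This proves (14).

Consequently, a sum of such integrals over distinct sets of size $r$ has norm at most $\delta^r$.

*Step 2: $\Psi$ is almost nonnegative on a fixed $g$ with $0\le g\le1$.* Start with $\nu=g\mu$. While the mass $|\nu|$ exceeds $\vartheta^k$, choose a largest set $J$ of at most $3k$ edges such that

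$$\nu[a_J=\alpha]\ge(\vartheta q)^{|J|}|\nu|\quad\text{for some }\alpha,$$

and remove from $\nu$ the part with $a_J=\alpha$. By (13), $|J|<k$. By maximality, the removed part, normalized to a probability measure $\nu'$, satisfies the hypothesis of Step 1 for all $S$ disjoint from $J$ with $|S|\le2k$. This decomposition does not depend on the allowed pairs.

Under $\nu'$, the functions $w_C$ with $C\in J$ are constant. Therefore

$$\int\sum_{|S|\le2k}w_S\,d\nu'=(1+G)\prod_{C\in J}(1+w_C)+E,$$

where, with $S$ ranging over sets disjoint from $J$,

$$G=\sum_{1\le|S|\le k}\int w_S\,d\nu',\qquad |E|\le\prod_{C\in J}(1+|w_C|)\sum_{k<|S|\le2k}\Bigl|\int w_S\,d\nu'\Bigr|.$$

Both products over $J$ are nonnegative and independent of these integrals. Their expectations are $1$ and at most $3^k$, respectively. The negative part of $1+G$ is at most $|G|^k$, and $\|G\|_k\le2\delta$. So the whole expression has expected negative part at most

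$$(2\delta)^k+2\cdot3^k\delta^{k+1}\le(4\delta)^k.$$

The removed parts have total mass at most 1. Since $\mathbb E|w_C|\le2$, the final remainder contributes at most $\vartheta^k(3M)^{2k}\le\delta^k$ in expected absolute value. Thus the negative part of $\Psi(g)$ satisfies

$$\mathbb E\,\Psi(g)^-\le2(4\delta)^k.$$

*Step 3: separation.* By (13) and (14), $\mathbb E|\Psi(1)-1|\le2\delta$. So $\Psi(1)\ge1/2$ with probability $1-o(1)$.

Since $v_C(1+w_C)=0$, all terms of $\Psi(v_C)$ cancel except those with $|S|=2k$ and $C\notin S$. Condition on the allowed pairs of $C$ and apply (14) to $v_C\mu$. This gives $\mathbb E|\Psi(v_C)|\le\delta^{2k}$.

Scale the nonzero generators $g_r$ to have maximum 1. In any representation of $\mathrm{viol}-2^{-k}$, their coefficients are then at most $M$. A representation would therefore imply

$$2^{-k}\Psi(1)\le|\Psi(\mathrm{viol})|+M\sum_r\Psi(g_r)^-.$$

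The right side has expectation at most $M\delta^{2k}+2M(8\delta)^k=o(2^{-k})$. Markov's inequality finishes the proof. $\square$

Call a function from labelings to $[0,n]$ *local* if there are at most $2\Lambda D$ edges such that it depends only on the labels in these edges and vanishes when they are all satisfied.

**Proposition 2.** *Let $n\le2^\Lambda$, and fix a model of size at most $2^\Lambda$ for an instance with $n$ jobs. For each labeling $a$, fix an integer solution $\xi(a)$ of makespan $T_0$. With probability $1-o(1)$ the following holds. If $0<\Gamma\le nT_0$ and $\pi$ is a cost such that $\pi(\xi(a))$ is a sum of at most $n$ local functions, then the LP optimum of $t_{n+1}+\Gamma\pi$ is less than $2T_0$.*

*Proof.* Choose a preimage of each $\xi(a)$ in the model. As generators take the slacks of the inequalities at these preimages, and the indicators of all partial labelings of at most $2\Lambda D^2$ vertices. The latter include the constant 1. There are at most $2^\Lambda+(Mm+1)^{2\Lambda D^2}\le2^k$ generators.

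Suppose that the LP optimum is at least $2T_0$. By Farkas' lemma, $\pi(\xi(\cdot))-T_0/\Gamma$ lies in their cone.

For a local function $g$ with edge set $S$, the function $n\sum_{C\in S}v_C-g$ is nonnegative and depends on at most $2\Lambda D^2$ labels. So it lies in the cone, as does each $v_C$. Hence $n^2\,\mathrm{viol}-\pi(\xi(\cdot))$ lies in the cone.

Adding the two functions shows that $\mathrm{viol}-T_0/(n^2\Gamma)$ lies in the cone. Since $T_0/(n^2\Gamma)\ge n^{-3}\ge2^{-k}$, so does $\mathrm{viol}-2^{-k}$. By Lemma 6 this has probability $o(1)$. $\square$

### 4.3 Independent Jobs

**Theorem 4.** *Let $n\le s\le2^{n^{c_0}}$. There is an instance with $n$ independent jobs and integer processing times at most $\sqrt n$ on which every model of size at most $s$ has gap*

$$\Omega\bigl(\log^{3/2}n/\sqrt{\log\log s}\bigr),$$

*already for on-off costs.*

*Proof.* Put $\Lambda=\lceil\log s\rceil$ and let $H$ be maximal with $B^H\le\sqrt n$. Then $1\le H\le\Lambda$ and $H=\Theta(\log n/\log\log s)$. Distribute the jobs evenly over the *depths* $\ell=1,\dots,H$. A job of depth $\ell$ has processing time $M^{H-\ell}$. Put

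$$T_0=M^H,\qquad\Gamma=T_0\sqrt H\,(\ln n)/100.$$

*Step 1: the cost.* Identify the words of $V^H$, in lexicographic order, with the first $B^H$ odd periods. The *window* of a word $v\in V^h$ is the smallest interval containing all periods whose word has prefix $v$. Distinct windows of the same depth are disjoint and not adjacent.

A job of depth $\ell$ draws $\ell$ independent tests, with sets $T_1,\dots,T_\ell$. Its *list* consists of the windows of $T_1\times\dots\times T_\ell$. Let $\pi$ be the sum of $u_{je}$ over all jobs $j$ and all periods $e$ outside the listed windows of $j$. We use the cost $\Gamma\pi$.

*Step 2: the LP optimum is less than $2T_0$.* Given a labeling $a$, give length 1 to the periods in $F(a)^H$ and length 0 to all others. The makespan is $T_0$. Place each job in the window spelled by the answers of $a$ to its tests. For depth $\ell$ this window has length $M^{H-\ell}$, so we obtain an integer solution $\xi(a)$.

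This solution depends on the tests but not on the allowed pairs. Each job's contribution to $\pi(\xi(a))$ is local, with respect to the at most $2DH$ edges that contain one of its tested vertices. Proposition 2 therefore applies for every outcome of the tests.

*Step 3: a short schedule neglects some depth.* Fix a good system and period lengths of total at most $\Gamma$. For $v\in V^h$, let $L(v)$ be the length of its window divided by $M^{H-h}$. Then

$$\frac1M\sum_{c\in V}L(vc)\le L(v).$$

Call $v$ *full* if $L(v)\ge1$.

For $\ell\ge h$, let $Q_\ell(v)$ be the probability that $\{v\}\times T_{h+1}\times\dots\times T_\ell$ contains a full word, for independent tests. In particular, $Q_h(v)$ indicates whether $v$ is full. For $\ell>h$ put $\sigma_\ell(v)=\frac1M\sum_cQ_\ell(vc)$.

Given $T_{h+2},\dots,T_\ell$, let $F$ be the set of letters $c$ through which a full word is reached. Then $\mathbb E|F|/M=\sigma_\ell(v)$. Lemma 5 and the concavity of $\varphi$ give

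$$Q_\ell(v)\le\gamma\,\varphi(\sigma_\ell(v)).\tag{15}$$

We claim that for $1\le h\le H$ and $v\in V^h$,

$$\sum_{\ell=h}^HQ_\ell(v)\le\gamma^{H-h}z,\qquad\text{where }z=2\sqrt H\,L(v).\tag{16}$$

This is clear for $h=H$. For $h<H$, induction gives $\sum_{\ell>h}\sigma_\ell(v)\le\gamma^{H-h-1}z$. The function $\varphi$ is increasing and concave with $\varphi(0)=0$, so (15) yields

$$\sum_{\ell>h}Q_\ell(v)\le\gamma^{H-h}H\varphi(z/H)=\gamma^{H-h}\Bigl(z-\frac{z^2}{2H+z}\Bigr).$$

If $v$ is full, then $z\ge2\sqrt H$ and hence $z^2/(2H+z)\ge1$. This pays for the term $Q_h(v)$ and proves (16).

Sum (16) over the words of length 1 and use $\gamma^H\le e$. For the empty word $\emptyset$ we obtain $\sum_\ell\sigma_\ell(\emptyset)\le2e\sqrt H\,\Gamma/T_0$. So some depth $\ell$ has $\sigma_\ell(\emptyset)\le0.06\ln n$.

By Markov's inequality, the corresponding set $F$ has $|F|/M\le0.12\ln n\le\Lambda$ with probability at least $1/2$. By Lemma 5, a random list of depth $\ell$ contains no full window with probability at least $\frac12n^{-0.24}\ge n^{-1/4}$.

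*Step 4: the integer optimum is at least $\Gamma$.* Fix a good system. Consider a depth $\ell$ and a subset of $V^\ell$ that a random list misses with probability at least $n^{-1/4}$. The lists of all jobs of depth $\ell$ meet this subset with probability at most $\exp(-n^{3/4}/(2H))$. There are at most $H2^{\sqrt n}$ such choices. So with probability $1-o(1)$, each of them is missed by some job.

By Step 3, every schedule of makespan at most $\Gamma$ then has a job with no full window in its list. But if $\pi=0$, every job lies inside one listed window, and that window is full. Hence every integer solution has $t_{n+1}>\Gamma$ or $\pi\ge1$.

The conclusions of Steps 2 and 4 hold together with positive probability. The gap is therefore at least $\Gamma/(2T_0)=\sqrt H(\ln n)/200$. $\square$

The proof uses only the variables $t_{n+1}$ and $u$. It therefore also covers models that extend OOE and have no start and end variables.

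**Corollary 1.** *Fix $\theta>0$ and let $(\log n)^{1+\theta}\le\log s\le n^{c_0}$. For independent jobs, the best worst-case gap of models of size at most $s$ is $\Theta(\log^{3/2}n/\sqrt{\log\log s})$.*

*Proof.* Apply Theorem 3 with $K=\lfloor c'\log s/\log n\rfloor$ for a small constant $c'>0$. Then $\log K=\Omega(\log\log s)$, with a constant depending on $\theta$. The lower bound is Theorem 4. $\square$

### 4.4 Precedence Constraints

**Theorem 5.** *There is an instance with $n$ unit jobs, no resources and disjoint precedence chains on which every model of size at most $2^{n^{c_0}}$ has gap at least $n^{1/200}$.*

*Proof.* Put $\Lambda=\lfloor n^{1/800}\rfloor$ and order the edges of the hypergraph. Divide the periods into three zones. The first $3D^3$ periods are *left*. The next $B$ are *middle* and correspond to the cells, sorted by edge. The rest are *right*. A job belongs to the zone in which it starts.

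For each vertex $i$ of positive degree, create a chain with one *segment* for each label $b\in[m]$. This segment has one job $(i,b,C)$ for each edge $C\ni i$, in the order of the edges. Put a *separator* job between consecutive segments and at both ends of the chain. Each chain has at most $3D^3$ jobs. Add isolated jobs until there are $n$.

The *list* of $(i,b,C)$ consists of the cells of the allowed pairs $(C,\alpha)$ with $\alpha_i=b$. Let $\pi$ be the sum of the following terms:

1. For each job, its number of periods minus one.
2. For each job $(i,b,C)$, the indicator that it starts in a middle period outside its list.
3. The indicators that a separator is middle, that the first separator of a chain is not left, and that the last one is not right.
4. For each segment, $\mathbf 1[\text{its first job is left}]-\mathbf 1[\text{the next separator is left}]$.
5. For each segment, $\mathbf 1[\text{its last job is right}]-\mathbf 1[\text{the previous separator is right}]$.

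All terms are affine in $(x,y)$ and are nonnegative integers on integer solutions. For terms 4 and 5 this follows from the precedence constraints.

Suppose that the system is good and $\pi=0$. By term 3, each chain $i$ has a segment $a_i$ between a left and a right separator. By terms 4 and 5, this segment lies in the middle zone. By terms 1 and 2, each of its jobs occupies a single listed cell, whose length is then at least 1.

The allowed pairs in these cells have at least $MD$ agreements with the labeling $(a_i)$, extended arbitrarily to vertices of degree zero. By Lemma 4 there are at least $(D-\Lambda)M/80\ge DM/100$ such cells. With $\Gamma=DM/100$, the integer optimum of $t_{n+1}+\Gamma\pi$ is therefore at least $\Gamma$.

For a labeling $a$, define $\xi(a)$ as follows. Give length 1 to the left periods, the first $3D^3$ right periods and the cells of $F(a)$. Give length 0 to all other periods. In chain $i$, place segment $a_i$ in the cells of $F(a)$ that belong to its edges. Place the earlier jobs in consecutive left periods and the later jobs in consecutive right periods of length 1. Isolated jobs use period 1.

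The makespan is $T_0=M+6D^3\le2M$. Only the terms of type 2 can be nonzero, and they are local. By Proposition 2 and Lemma 4, some good system has LP optimum less than $4M$. The gap is therefore at least $D/400\ge n^{1/200}$. $\square$

## 5 Conclusion

For independent jobs with assignment costs, the duration inequalities of SEE and IEE lose a factor $\Theta(\log^2n)$ in the worst case. A compact model can lower the exponent to $3/2$, and no compact linear model can lower it further. With precedence chains, no compact linear model has a polylogarithmic worst-case gap.

Two quantitative questions remain. For independent jobs and polynomial size, our bounds differ by a factor $\sqrt{\log\log n}$. With precedence constraints and no resources, the best exponent of $n$ lies between $1/200$ and $1$. Our constants are large, and we make no claim about the computational performance of BEE.
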